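\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ihat}{\hat{\imath}}
\newcommand{\hDelta}{\widehat{\Delta}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\tvec}{\mathbf{t}}

\title{A Short Proof That the Zoom Correction Is Valid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An estimate that is reported because it came out on top tends to overstate the truth. The zoom correction of Zrnic and Fithian accounts for this with a confidence interval that needs only a tail bound on the errors and tolerates any dependence among them. We give a short proof of their main theorem, including the exact description of the confidence set as a projection. The hard step of the original proof, which takes two auxiliary lemmas and an argument about an extremal coordinate, is replaced by one use of the triangle inequality. The same argument handles the top $k$ winners, and it shows that the interval covers the largest population mean without the symmetry condition assumed earlier. We also give a short proof for the step-down implementation.
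\end{abstract}

\section{Introduction}

Comparisons of treatments or of predictive models usually end with a report on whichever candidate scored highest. Part of that score is luck. A confidence interval that ignores how the candidate was chosen can therefore miss its target far more often than advertised, an effect known as the \emph{winner's curse}.

In mathematical terms, one observes estimates $X_1,\dots,X_m$ and wants an interval for the mean of the largest. Zrnic and Fithian \cite{zoom} solved this problem in great generality with their \emph{zoom correction}. They invert a test of the whole mean vector, and then show that the resulting $m$-dimensional search reduces to a search along one explicit curve of ``worst-case'' vectors. This reduction carries all the difficulty of their main theorem.

We prove the reduction in a few lines. To sketch the idea, the test accepts on a rectangle determined by a radius and by the gaps between the means. One must show that the worst-case vector needs at least as large a radius as any accepted vector with the same winning mean. The original proof compares the gaps of the two vectors, which are ordered only on some coordinates. We instead draw both rectangles with a common radius. The triangle inequality then orders their side lengths in \emph{every} coordinate, and the claim follows.

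\subsection{Problem setup}

We work in the setting of \cite{zoom}. The vector $X\in\R^m$ has mean $\theta$, and the \emph{winner} $\ihat$ is an index maximizing $X_i$, with ties broken in any way. The target is $\theta_{\ihat}$, and $\alpha\in(0,1)$ is the error level. We are given a continuous function $\bS$ on $[0,\infty)^m$, nonincreasing in each argument, with
\[
P\big(|X_j-\theta_j|>v_j \text{ for some } j\big)\le \bS(v)\qquad\text{for all } v\in[0,\infty)^m .
\]
For the method to be defined, $\bS$ must be at most $\alpha$ somewhere. Nothing else is assumed.

We write $a\vee b=\max\{a,b\}$ and $a_+=a\vee 0$. Maxima and inequalities involving vectors are read coordinate by coordinate. Inside a probability, $\theta$ is the true mean; elsewhere it is an arbitrary vector.

\subsection{Related work}

\paragraph{The original proof.}
The test, the worst-case vector, and the statements of Theorems \ref{thm:main}--\ref{thm:topk} are due to Zrnic and Fithian \cite{zoom}, whose proofs are the only earlier ones we know. They deduce the main theorem from their Lemma 3.1, which rests on their Lemmas B.1--B.3 (we use the arXiv numbering). We keep two easy ingredients of that proof and prove both again. One is that the winner has a small gap, which is their Lemma B.1 and underlies our Lemma \ref{lem:key}(a). The other is the direct check that the worst-case vector is accepted. Our contribution is the proof of Lemma \ref{lem:key}(b), which replaces everything else.

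\paragraph{Classical ideas.}
Ruling out candidates by comparing the empirical and population winners goes back at least to subset selection \cite{gupta}, and it also drives locally simultaneous inference \cite{lsi}. The induction that we use for the step-down method is in the spirit of the usual analysis of sequentially rejective tests \cite{holm}.

\paragraph{Other intervals for the winner.}
Alternative constructions rely on independence \cite{fuentes,sos} or on conditioning in a Gaussian model \cite{lee,hybrid}. Recently, Shi and Barber \cite{shi} gave an interval for Gaussian data that adapts to the number of plausible winners in a stronger sense than the zoom correction. Under independence it also covers the largest mean. These results concern different intervals, and we use none of them.

\section{Zoom test}
\label{sec:test}

We recall the test from \cite{zoom}. For $\theta\in\R^m$, let $\theta^*=\max_j\theta_j$ and call $\Delta_j(\theta)=\theta^*-\theta_j$ the \emph{gap} of candidate $j$. The \emph{active radius} and the acceptance region are
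\begin{align}
r_\alpha(\theta)&=\min\left\{r\ge 0:\ \bS\left(r\vee \frac{\Delta(\theta)}{2}\right)\le\alpha\right\},\label{eq:radius}\\
A_\alpha(\theta)&=\left\{x\in\R^m:\ |x_j-\theta_j|\le r_\alpha(\theta)\vee\frac{\Delta_j(\theta)}{2}\ \text{ for all } j\right\}.\label{eq:region}
\end{align}
The minimum exists because $\bS$ is continuous. Candidates with large gaps receive wide tolerances, so they use little of the error budget. The tail bound gives
\begin{equation}
\label{eq:valid}
P\big(X\in A_\alpha(\theta)\big)\ge 1-\alpha .
\end{equation}
This is the only probabilistic fact we need.

\section{Confidence interval for the winner}
\label{sec:winner}

Given a proposed value $t$ of the winner's mean, the worst-case vector $\theta^t$ of \cite{zoom} is
\[
\theta^t_{\ihat}=t,\qquad \theta^t_j=\min\left\{\tfrac23X_j+\tfrac13t,\ t\right\}\quad (j\ne\ihat).
\]
Its largest entry is $t$, so its gaps satisfy
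\begin{equation}
\label{eq:gaps}
\Delta_{\ihat}(\theta^t)=0,\qquad \frac{\Delta_j(\theta^t)}{2}=\frac{(t-X_j)_+}{3}\quad(j\neq\ihat).
\end{equation}
The following lemma records what acceptance of $\theta$ says about the winner and about $\theta^t$.

\begin{lemma}
\label{lem:key}
Suppose that $X\in A_\alpha(\theta)$, and let $r=r_\alpha(\theta)$. Then,
\begin{itemize}
\item[(a)] $\theta^*-r\le X_{\ihat}\le\theta_{\ihat}+r$;
\item[(b)] $r_\alpha(\theta^t)\ge r$ for every $t\le\theta^*$.
\end{itemize}
\end{lemma}

The intuition for (b) is that $2+1=3$. Measure distances in units of the tolerance that $A_\alpha(\theta)$ gives to coordinate $j$. The mean $\theta_j$ is at most two units below $\theta^*$, and $X_j$ is at most one unit below $\theta_j$. Hence $(t-X_j)/3$ is at most one unit. By \eqref{eq:gaps}, the rectangle of radius $r$ around $\theta^t$ is then no wider than $A_\alpha(\theta)$ in any coordinate, so it has no error budget to spare.

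Taking $t=\theta_{\ihat}$ in the lemma leads to the main theorem of \cite{zoom}, which we state together with their exact characterization of the projection.

\begin{theorem}[Zoom correction]
\label{thm:main}
Let $\hC=\{t:|X_{\ihat}-t|\le r_\alpha(\theta^t)\}$, $t_l=\inf\hC$, and $t_u=\sup\hC$. Then,
\[
\hC=\{\theta_{\ihat}:X\in A_\alpha(\theta)\}
\qquad\text{and}\qquad
P\big(\theta_{\ihat}\in[t_l,t_u]\big)\ge1-\alpha .
\]
\end{theorem}

We write infimum and supremum so as not to presume that the endpoints are attained. The complete proofs of the lemma and the theorem are in Appendix \ref{app:winner}. They use only \eqref{eq:radius}--\eqref{eq:gaps}, and do not depend on the next two sections.

\section{Step-down implementation}
\label{sec:stepdown}

Suppose now that $\bS(v)=\sum_jS(v_j)$ for a continuous, nonincreasing marginal tail bound $S$. Let $S^{-1}(a)=\min\{r\ge0:S(r)\le a\}$, with $\min\emptyset=\infty$. Relabel the candidates so that the observed gaps $\hDelta_j=X_{\ihat}-X_j$ satisfy $\hDelta_1\ge\dots\ge\hDelta_m=0$ and $\ihat=m$.

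Algorithms 1 and 2 of \cite{zoom} bound the two endpoints of $\hC$. Both start from $\alpha_1=\alpha$ and iterate
\[
\hat r_j=S^{-1}\left(\frac{\alpha_j}{m-j+1}\right),\qquad \alpha_{j+1}=\alpha_j-S(b_j).
\]
They stop, before updating $\alpha_j$, and return $\hat r_j$ as soon as the condition in the table holds.
\[
\begin{array}{l|ccc}
 & b_j & \text{stopping condition} & \text{output}\\ \hline
\text{lower endpoint}\rule{0pt}{3ex} & (\hDelta_j-\hat r_j)/3 & \hDelta_j\le4\hat r_j & \hat r_l\\
\text{upper endpoint}\rule{0pt}{3ex} & (\hDelta_j+S^{-1}(\alpha))/3 & \hDelta_j\le2\hat r_j & \hat r_u
\end{array}
\]
Each algorithm stops by step $m$, and every $b_j$ that it uses is positive.

\begin{theorem}[Step-down zoom correction]
\label{thm:stepdown}
The interval $[X_{\ihat}-\hat r_l,\,X_{\ihat}+\hat r_u]$ contains $[t_l,t_u]$. In particular, it covers $\theta_{\ihat}$ with probability at least $1-\alpha$.
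\end{theorem}

The proof shows that every iterate $\hat r_j$ is already a valid bound. This avoids the equations for $t_l$ and $t_u$ derived in \cite{zoom}, as well as the monotonicity of the lower iterates.

\section{Extensions}
\label{sec:extensions}

The argument behind Lemma \ref{lem:key} also settles two related problems.

\subsection{Inference on top \texorpdfstring{$k$}{k} winners}
\label{sec:topk}

Let $W$ index the $k$ largest entries of $X$, and let $\theta_{(k)}$ be the $k$th largest entry of $\theta$. In this subsection only, we follow \cite{zoom} in using the gaps $\Delta_j(\theta)=(\theta_{(k)}-\theta_j)_+$ in \eqref{eq:radius} and \eqref{eq:region}. The bound \eqref{eq:valid} still holds. For $\tvec\in\R^W$ with smallest entry $\tau$, set
\[
\theta^{\tvec}_j=t_j\quad(j\in W),\qquad \theta^{\tvec}_j=\min\left\{\tfrac23X_j+\tfrac13\tau,\ \tau\right\}\quad(j\notin W).
\]

\begin{theorem}[Zoom correction: top $k$]
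\label{thm:topk}
We have
\[
\{\theta_W:X\in A_\alpha(\theta)\}=\Big\{\tvec:\ \max_{i\in W}|X_i-t_i|\le r_\alpha(\theta^{\tvec})\Big\}.
\]
Moreover, if $r_{\max}=\sup\{s:s\le r_\alpha(\theta^{X_W-s})\}$, then $P\big(\max_{i\in W}|X_i-\theta_i|\le r_{\max}\big)\ge1-\alpha$.
\end{theorem}

\subsection{Inference on the population winner}
\label{sec:population}

Proposition 5.1 of \cite{zoom} shows that $\hC$ also covers $\theta^*$, provided that $\bS$ is invariant under permutations of its arguments. That condition enters through a swap of two coordinates. It typically fails when $\bS$ is the exact tail probability of errors with unequal variances or correlations. Since Lemma \ref{lem:key}(b) allows any $t\le\theta^*$, we can drop it.

\begin{prop}
\label{prop:population}
Whether or not $\bS$ is symmetric, $\hC=\{\theta^*:X\in A_\alpha(\theta)\}$ and
\[
P\big([\theta_{\ihat},\theta^*]\subseteq\hC\big)\ge1-\alpha .
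\]
\end{prop}

\section{Discussion}

The obstacle in the original proof is that $\theta^t$ can have larger gaps than an accepted vector $\theta$. This happens, for instance, when $\theta=0$, $t=0$, and some losing observation is negative. Zrnic and Fithian therefore show that only gaps exceeding twice the active radius affect that radius (their Lemma B.2). They then suppose that some of these gaps of $\theta^t$ exceed their counterparts at $\theta$, pick the largest offender, and reach a contradiction through a strict comparison of coverage probabilities (their Lemma B.3).

Drawing the two rectangles with a common radius removes the obstacle. Any half-gap of $\theta^t$ that exceeds its counterpart lies strictly below $r_\alpha(\theta)$, so it disappears on taking the maximum with the radius. What remains is the weak monotonicity of $\bS$. We have not revisited the other extensions in \cite{zoom}, which concern the identity of the population winner, near-winners, and variance adaptation.

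\appendix

\section{Proofs from Section \ref{sec:winner}}
\label{app:winner}

\subsection{Proof of Lemma \ref{lem:key}}

\begin{proof}
Write $\Delta=\Delta(\theta)$. The hypothesis is that $|X_j-\theta_j|\le r\vee\frac{\Delta_j}{2}$ for all $j$.

(a) An index with $\Delta_j=0$ has $X_j\ge\theta^*-r$, so $X_{\ihat}\ge\theta^*-r$. An index with $\Delta_j>2r$ has $X_j\le\theta^*-\frac{\Delta_j}{2}<\theta^*-r$, so it is not the winner. Thus $\Delta_{\ihat}\le2r$, and $X_{\ihat}\le\theta_{\ihat}+r$.

(b) We may assume $r>0$. Since $t\le\theta^*$, the triangle inequality gives
\begin{equation}
\label{eq:triangle}
\frac{t-X_j}{3}\le\frac13\left(\Delta_j+\Big(r\vee\frac{\Delta_j}{2}\Big)\right).
\end{equation}
The right-hand side equals $\frac{\Delta_j}{2}$ if $\Delta_j\ge2r$, and is strictly less than $r$ otherwise. By \eqref{eq:gaps}, every $\rho\in[0,r)$ close enough to $r$ therefore satisfies $\frac{\Delta(\theta^t)}{2}\le\rho\vee\frac\Delta2$. For such $\rho$, the monotonicity of $\bS$ and the minimality of $r$ give
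\[
\bS\left(\rho\vee\frac{\Delta(\theta^t)}{2}\right)\ge\bS\left(\rho\vee\frac\Delta2\right)>\alpha .
\]
Hence $r_\alpha(\theta^t)>\rho$. Now let $\rho\uparrow r$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
If $X\in A_\alpha(\theta)$ and $t=\theta_{\ihat}$, then $t\le\theta^*$ and Lemma \ref{lem:key} gives $|X_{\ihat}-t|\le r_\alpha(\theta)\le r_\alpha(\theta^t)$. Thus $\theta_{\ihat}\in\hC$. This proves one inclusion and, by \eqref{eq:valid}, the coverage claim.

For the other inclusion, let $t\in\hC$. Since $\theta^t_{\ihat}=t$, it is enough to check that $X\in A_\alpha(\theta^t)$. The constraint at $\ihat$ is the definition of $\hC$. For $j\ne\ihat$,
\[
|X_j-\theta^t_j|=
\begin{cases}
(t-X_j)/3=\Delta_j(\theta^t)/2&\text{if }X_j\le t,\\
X_j-t\le X_{\ihat}-t\le r_\alpha(\theta^t)&\text{if }X_j>t,
\end{cases}
\]
so the remaining constraints hold too.
\end{proof}

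\section{Proofs from Section \ref{sec:stepdown}}

\subsection{Proof of Theorem \ref{thm:stepdown}}

\begin{proof}
Fix $t\in\hC$ and a step $j$ that the algorithm reaches. We claim that
\begin{equation}
\label{eq:step}
\frac{t-X_i}{3}\ge b_i\ \text{ for all } i<j\quad\Longrightarrow\quad|X_{\ihat}-t|\le\hat r_j .
\end{equation}
This is trivial if $\hat r_j=\infty$. Otherwise, the premise and \eqref{eq:gaps} give
\[
\bS\left(\hat r_j\vee\frac{\Delta(\theta^t)}{2}\right)\le\sum_{i<j}S(b_i)+(m-j+1)S(\hat r_j)\le(\alpha-\alpha_j)+\alpha_j=\alpha,
\]
so that $|X_{\ihat}-t|\le r_\alpha(\theta^t)\le\hat r_j$.

\emph{Lower bound.} If $X_{\ihat}-t\le\hat r_i$ for all $i<j$, then $t-X_i\ge\hDelta_i-\hat r_i=3b_i$ for those $i$, and \eqref{eq:step} gives $X_{\ihat}-t\le\hat r_j$. By induction this holds at every step, so $t\ge X_{\ihat}-\hat r_l$.

\emph{Upper bound.} Let $j$ be the final step. If $t-X_{\ihat}\ge S^{-1}(\alpha)$, then $t-X_i\ge3b_i$ for all $i<j$, and \eqref{eq:step} gives $t\le X_{\ihat}+\hat r_u$. Otherwise $t-X_{\ihat}<S^{-1}(\alpha)\le\hat r_u$, because $\alpha_j/(m-j+1)\le\alpha$.

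Coverage now follows from Theorem \ref{thm:main}.
\end{proof}

\section{Proofs from Section \ref{sec:extensions}}

\subsection{Proof of Theorem \ref{thm:topk}}

\begin{proof}
The $k$th largest entry of $\theta^{\tvec}$ is $\tau$. Hence $\Delta_j(\theta^{\tvec})/2$ is $0$ on $W$ and $(\tau-X_j)_+/3$ elsewhere, as in \eqref{eq:gaps}.

Suppose that $X\in A_\alpha(\theta)$, and write $r=r_\alpha(\theta)$ and $\Delta=\Delta(\theta)$. At least $k$ indices have $\Delta_j=0$, and they satisfy $X_j\ge\theta_{(k)}-r$. An index with $\Delta_j>2r$ has $X_j\le\theta_{(k)}-\frac{\Delta_j}{2}<\theta_{(k)}-r$, so it is not in $W$. Therefore
\[
\max_{i\in W}|X_i-\theta_i|\le r .
\]
If $\tau\le\theta_{(k)}$, then $\tau-\theta_j\le\Delta_j$ for all $j$. So \eqref{eq:triangle} holds with $\tau$ in place of $t$, and the lines after it show that $r\le r_\alpha(\theta^{\tvec})$. This applies to every $\tvec\le\theta_W$, since the smallest of any $k$ entries of $\theta$ is at most $\theta_{(k)}$. The choice $\tvec=\theta_W$ gives the inclusion ``$\subseteq$''. The choice $\tvec=X_W-r$ gives $r\le r_{\max}$, and coverage follows from \eqref{eq:valid}.

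Conversely, suppose that $\max_{i\in W}|X_i-t_i|\le r_\alpha(\theta^{\tvec})$, and pick $i\in W$ with $t_i=\tau$. Let $j\notin W$. If $X_j\le\tau$, then $|X_j-\theta^{\tvec}_j|=\Delta_j(\theta^{\tvec})/2$. If $X_j>\tau$, then $|X_j-\theta^{\tvec}_j|=X_j-\tau\le X_i-t_i\le r_\alpha(\theta^{\tvec})$. Thus $X\in A_\alpha(\theta^{\tvec})$, and $\theta^{\tvec}_W=\tvec$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:population}}

\begin{proof}
If $X\in A_\alpha(\theta)$ and $\theta_{\ihat}\le t\le\theta^*$, then Lemma \ref{lem:key} gives $|X_{\ihat}-t|\le r_\alpha(\theta)\le r_\alpha(\theta^t)$. Hence $[\theta_{\ihat},\theta^*]\subseteq\hC$, which proves one inclusion and, by \eqref{eq:valid}, the coverage claim. Conversely, each $t\in\hC$ is the largest entry of $\theta^t$, and $X\in A_\alpha(\theta^t)$ by the proof of Theorem \ref{thm:main}.
\end{proof}

\end{document}
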